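# Bounding the Lengths of Disjoint Paths on Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Holt and Klee proved that a $d$-polytope, directed by a linear function in general position, has $d$ vertex-disjoint monotone paths from source to sink. Avis and Kaluzny observed experimentally that such paths tend to be short. We prove bounds on their total length. Scale the objective to have range $[0,1]$, and suppose that every vertex other than the source and sink has value strictly between $\eta$ and $1-\eta$. Then the $d$ paths can be chosen with total length at most $(d/\eta)^{O(1)}$ times the length of the longest shadow path. If the objective may fall back by at most $\eta$ along a path, then total length $(d/\eta)^{O(1)}n^{\log_2 d+2}$ suffices, where $n$ is the number of facets. Without the assumption on the vertices, both bounds hold for paths that cross from level $\eta$ to level $1-\eta$. An averaged form of the first bound gives $d$ disjoint strictly monotone source to sink paths of polynomial length, with high probability, in two smoothed models. These are lattice polytopes of polynomial width with a perturbed objective, and integer constraint matrices with polynomially bounded subdeterminants, with perturbed objective and right-hand side. The proofs are not algorithmic.

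## 1 Introduction

Let $P$ be a polytope of dimension $d\ge2$ in $\mathbb R^d$ with $n$ facets, and let $G(P)$ be its graph. A linear function $c$ is in *general position* if no two vertices of $P$ have the same value. Directing each edge towards its better endpoint gives the polytopal digraph $D_c(P)$, which has one source and one sink. Its directed paths are called *monotone*, and they are the paths available to the simplex method. The length of a path is its number of edges.

Let $\Delta(d,n)$ be the largest diameter of the graph of a pointed $d$-polyhedron, bounded or not, with at most $n$ facets. Santos [15] disproved the Hirsch bound $n-d$ for polytopes, but the following weaker statement remains open.

**Conjecture 1 (Polynomial Hirsch Conjecture)** *$\Delta(d,n)$ is bounded by a polynomial in $n$ and $d$.*

Kalai and Kleitman [11] proved that $\Delta(d,n)\le n^{\log_2d+2}$. These statements concern a single path, whereas a polytope always has many.

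**Theorem 1 (Holt-Klee Condition [9])** *If $c$ is in general position, then $D_c(P)$ has $d$ monotone paths from source to sink, no two of which share an inner vertex.*

Avis and Kaluzny [1] proposed studying these paths as a way to understand the simplex method, and gave an algorithm to compute them. In their experiments, mostly with random objectives, the paths were typically short. We know of no published general bound on the total length of the $d$ paths beyond the trivial ones, given by the number of vertices or by the longest monotone path.

The difficulty is that Theorem 1 rests on Menger's theorem, which does not preserve lengths. In a general graph, a short path may survive the deletion of any $d-1$ vertices while $d$ disjoint paths need a length exponential in $d$; see Pyber and Tuza [14]. In this paper we show that on a polytope the loss is only polynomial, provided no other vertex has nearly the value of the source or the sink.

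We compare the $d$ paths with shadow paths. For a generic second linear function $w$, the points that maximize $w$ on the level sets of $c$ form a monotone path from source to sink, called a *shadow path* or coherent path [3]. All shadow paths of a polytope can be exponentially long, as Black and Xue showed [5]. Suitably randomized ones are short on lattice polytopes [12] and on polytopes with small subdeterminants [7]. Black [4] surveys the bounds for a single monotone path on a lattice polytope.

Rescale $c$ affinely so that the source has value $0$ and the sink has value $1$, and fix $0<\eta\le1/4$. We use the following terms.

- A vertex is *low* if its value is at most $\eta$, and *high* if its value is at least $1-\eta$.
- An *$\eta$-crossing* is a path in $G(P)$ from a low vertex to a high vertex whose inner vertices are neither low nor high. Crossings are *disjoint* if they share no inner vertex and no edge.
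- The pair $(P,c)$ has *gap $\eta$* if the source is the only low vertex and the sink is the only high vertex.

When $(P,c)$ has gap $\eta$, families of $d$ disjoint monotone $\eta$-crossings are exactly the families in Theorem 1.

**Theorem 2** *Let $c$ be in general position on a $d$-polytope $P$, and suppose that every shadow path has length at most $T$. Then there are $d$ disjoint monotone $\eta$-crossings of total length $O(d^{23}\eta^{-12}\,T)$. In particular, if $(P,c)$ has gap $\eta$, the paths of Theorem 1 can be chosen with this total length.*

Call a path *$\eta$-monotone* if no vertex on it has value more than $\eta$ below that of an earlier vertex. With this tolerance we need no hypothesis on shadows, and the Kalai-Kleitman bound extends from one path to $d$ disjoint paths.

**Theorem 3** *Let $c$ be in general position on a $d$-polytope $P$ with $n$ facets. Then there are $d$ disjoint $\eta$-monotone $\eta$-crossings of total length*
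$$O\big(d^{23}\eta^{-12}\Delta(d,n)\big)=O\big(d^{23}\eta^{-12}\,n^{\log_2d+2}\big).$$
*If $(P,c)$ has gap $\eta$, they run from source to sink.*

Under Conjecture 1 this bound is polynomial in $n$, $d$ and $1/\eta$. Our last result has neither a gap hypothesis nor a tolerance. It confirms the observation of Avis and Kaluzny in two smoothed models.

**Theorem 4** *Let $0<p<1$ and $\phi\ge1$. Let the coefficients of $c$ be independent random variables in $[-1,1]$ with densities at most $\phi$. In each of the following cases, with probability at least $1-p$, the paths of Theorem 1 can be chosen with the stated total length.*

*(a) If $P\subseteq[0,k]^d$ is a $d$-polytope with integral vertices, the total length is at most a polynomial in $d,k,\phi$ and $1/p$.*

*(b) Let $A$ be an integer $n\times d$ matrix whose subdeterminants are at most $k$ in absolute value, such that $\{x:Ax\le\mathbf 1\}$ is bounded. Let the entries of $b$ be random variables in $[0,1]$ with densities at most $\phi$, independent of each other and of $c$. For $P=\{x:Ax\le b\}$ the total length is at most a polynomial in $n,k,\phi$ and $1/p$.*

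Part (a) allows any amount of degeneracy and any number of facets. Part (b) includes totally unimodular matrices.

These results do not settle the length question completely. We do not prove a quasi-polynomial bound for strictly monotone paths on an arbitrary polytope, we do not remove the dependence on $\eta$, and we give no polynomial time algorithm. We have made no attempt to optimize the exponents.

The proofs combine three ingredients:

- minimum cost flow duality, which turns long disjoint paths into a long sequence of small vertex sets;
- a decomposition of $P$ into thin slabs, within each of which a perturbed shadow path usually stays near one point;
- a covering number for sets of directions, which is monotone along that sequence and so can change only rarely.

Sections 2 and 3 develop these ingredients. Section 4 combines them into a single bound, from which Theorems 2, 3 and 4 are derived in Section 5.

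## 2 Long Disjoint Paths in a Digraph

Let $D$ be a digraph with two specified vertices $s$ and $t$. Parallel arcs are allowed, but no arc enters $s$, leaves $t$, or goes from $s$ to $t$. Suppose that $D$ has $d$ internally vertex-disjoint $s-t$ paths, and let $L$ be the least total length of such a family. The following is a standard consequence of flow duality [8].

**Proposition 1** *There are integers $N$ and $\alpha(v)\le\beta(v)$, for all vertices $v$, such that $\alpha(s)=\beta(s)=0$, $\alpha(t)=\beta(t)=N$, and $\alpha(v)\le\beta(u)+1$ for every arc $uv$. They can be chosen so that the sets*
$$X_i=\{v:\alpha(v)\le i<\beta(v)\}$$
*satisfy $|X_i|<d$ for at least $L/d-1$ indices $i\in\{0,\dots,N-2\}$.*

**Proof.** Split each vertex $v\ne s,t$ into $v'$ and $v''$, joined by an arc of capacity 1 and cost 0. Each arc $uv$ becomes an arc $u''v'$ of unlimited capacity and cost 1, where $s''=s$ and $t'=t$. The minimum cost of a flow of value $d$ is $L$.

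An integral optimal dual solution consists of potentials $\pi$ with $\pi(s)=0$ and numbers $y_v\ge0$ such that
$$\pi(v')\le\pi(u'')+1\ \text{ for each arc }uv,\qquad \pi(v'')\le\pi(v')+y_v,\qquad L=d\,\pi(t)-\sum_v y_v .$$
Set $N=\pi(t)$, $\alpha(v)=\pi(v')$ and $\beta(v)=\pi(v')+y_v$. The arc inequalities follow. Each $v$ lies in at most $y_v$ of the sets $X_i$, so
$$L\le\sum_{i=0}^{N-1}(d-|X_i|).$$
Each term is at most $d$, so at least $L/d$ terms are positive. We discard $i=N-1$. □

We call the indices $i\in\{0,\dots,N-2\}$ with $|X_i|<d$ *deficient*.

**Proposition 2** *Let $v_0v_1\dots v_k$ be a directed path. For all but at most $k$ of the integers $i$ with $\beta(v_0)\le i<\beta(v_k)$, the set $X_i$ contains one of $v_1,\dots,v_k$.*

**Proof.** Let $l\ge1$ be the first index with $\beta(v_l)>i$. If $v_l\notin X_i$, then $\beta(v_{l-1})\le i<\alpha(v_l)\le\beta(v_{l-1})+1$. Hence $i$ is one of the $k$ numbers $\beta(v_0),\dots,\beta(v_{k-1})$. □

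To bound $L$ it therefore suffices to find $d$ short disjoint paths along each of which $\beta$ climbs past the same large set of deficient indices. These paths need not start at $s$ or end at $t$, and we will find them in different parts of the polytope.

## 3 Finding Routes: Slices, Shadows and Caps

We write points as $(\lambda,x)$, where $\lambda\in[0,1]$ is the objective value and $x\in\mathbb R^{d-1}$. The *slice* at level $\lambda$ is $K(\lambda)=\{x:(\lambda,x)\in P\}$. Put $R=2d/\eta$.

**Lemma 1** *Affine coordinates $x$ can be chosen so that*

*(i) $|x|\le R$ on $P$;*

*(ii) $K(\lambda)$ contains a ball of radius 1 whenever $\eta\le\lambda\le1-\eta$;*

*(iii) $P$ contains a ball of radius $1/(4d)$.*

**Proof.** After a shear, the source and sink are $(0,q)$ and $(1,q)$ for some $q\in K(1/2)$. Let $r=1/(2\eta)\ge2$. By John's theorem [10] we may assume that $K(1/2)$ contains the ball of radius $r$ about the origin and lies in the ball of radius $(d-1)r$.

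Let $(\lambda,x)\in P$. The segment from this point to the sink, or to the source if $\lambda>1/2$, meets level $1/2$ at $x'=\tau x+(1-\tau)q$ with $1/2\le\tau\le1$. Hence $|x|\le2|x'|+|q|\le3(d-1)r\le R$, which is (i).

With $\sigma=|1-2\lambda|$, convexity gives $K(\lambda)\supseteq\sigma q+(1-\sigma)K(1/2)$. This proves (ii). If $\sigma\le1/(2d)$, the same set contains the ball about the origin of radius $(1-\sigma d)r\ge1$, which proves (iii). □

We use these coordinates from now on. Let $h_\lambda(w)=\max\{w\cdot x:x\in K(\lambda)\}$. For $|w|\le2$ this is a concave function of $\lambda\in[0,1]$ with values in $[-2R,2R]$. Therefore
$$|h_\lambda(w)-h_{\lambda'}(w)|\le\frac{4R}{\eta}\,|\lambda-\lambda'|\qquad\text{for }\lambda,\lambda'\in[\eta,1-\eta]. \tag{1}$$

Call $w$ *generic* if it has a unique maximizer on every slice. The direction of an edge of a slice is determined by a 2-face of $P$, so every $w$ outside finitely many hyperplanes is generic. The maximizers of a generic $w$ trace its shadow path. The slope of $\lambda\mapsto h_\lambda(w)$ strictly decreases at each inner vertex of this path. Indeed, two consecutive edges of equal slope would lie in a face of dimension at least two consisting of maximizers.

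**Slabs.** Let $m$ be the least multiple of $d$ with
$$m\ge2^{17}d^4R^3/\eta, \tag{2}$$
so that $m=O(d^7\eta^{-4})$. Choose levels $\eta<\lambda_0<\dots<\lambda_m<1-\eta$ such that:

- consecutive levels differ by at most $2/m$;
- no level equals $1/2$ or the value of a vertex;
- only low vertices lie below $\lambda_0$, and only high vertices lie above $\lambda_m$.

*Slab $j$* is the part of $P$ with $\lambda_{j-1}\le\lambda\le\lambda_j$.

**Two digraphs.** In $D_c(P)$, subdivide each edge that joins a low vertex to a high vertex by a new vertex at level $1/2$. Merge the low vertices into one vertex $s$ and the high vertices into one vertex $t$, and delete loops. Call the result $D_0$. Obtain $D_1$ from $D_0$ by adding the reverse of each arc whose two ends lie in the same slab.

By Theorem 1, both digraphs satisfy the assumptions of Section 2. Internally disjoint $s-t$ paths in $D_0$ give disjoint monotone $\eta$-crossings. A path in $D_1$ never returns to a lower slab, and $2/m\le\eta$. So internally disjoint $s-t$ paths in $D_1$ give disjoint $\eta$-monotone $\eta$-crossings.

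**Routes.** Let $D$ be $D_0$ or $D_1$. For generic $w$, let $e_j(w)$ be the arc on which the shadow path of $w$ passes level $\lambda_j$. A *route* for $w$ in slab $j$ is a directed path in $D$ with first arc $e_{j-1}(w)$ and last arc $e_j(w)$, whose inner vertices $(\lambda,x)$ lie in slab $j$ and satisfy
$$w\cdot x\ge\min\{h_{\lambda_{j-1}}(w),\,h_{\lambda_j}(w)\}. \tag{3}$$
The two arcs may coincide. By concavity, the corresponding portion of the shadow path is a route. Let $\ell_j(w)\ge1$ be the length of a shortest route.

Condition (3) confines a route to a cap. For a compact convex set $K$ with support function $H(w)=\max_{x\in K}w\cdot x$, let
$$\operatorname{cap}(K,w,\gamma)=\{x\in K:w\cdot x\ge H(w)-\gamma\}.$$
The next lemma is a geometric form of the winner gap estimate of Beier and Vöcking [2].

**Lemma 2** *Let $K\subseteq\mathbb R^k$ be a compact convex set of diameter at most $\kappa$. Let $w$ have independent coordinates with densities at most $\phi$. For $\gamma,\delta>0$,*
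$$\Pr[\operatorname{diam}\operatorname{cap}(K,w,\gamma)\ge\delta]\le8k^2\phi\kappa\gamma/\delta^2 .$$

**Proof.** Let $a=4\gamma\sqrt k/\delta$. For the $i$th unit vector $\mathbf e_i$, put
$$Z_i=H(w+a\mathbf e_i)+H(w-a\mathbf e_i)-2H(w)\ge0 .$$
If the cap has diameter at least $\delta$, it contains points $x,y$ with $x_i-y_i\ge\delta/\sqrt k$ for some $i$. Evaluating the first two terms of $Z_i$ at $x$ and $y$ gives $Z_i\ge a\delta/\sqrt k-2\gamma=2\gamma$.

As a function of $w_i$ alone, $H$ is convex and its slope varies by at most $\kappa$. The integral of $Z_i$ over $w_i\in\mathbb R$ is $a^2$ times this variation, so $\mathbb E Z_i\le\phi a^2\kappa$. Markov's inequality gives $\Pr[Z_i\ge2\gamma]\le8k\phi\kappa\gamma/\delta^2$. Now sum over $i$. □

Finally, let $S$ be the unit sphere of $\mathbb R^{d-1}$. For $C\subseteq S$, let $\operatorname{cov}C$ be the least number of open hemispheres that cover $C$. This is a linear version of the covering invariants of Lusternik and Schnirelmann. It is monotone and subadditive, and $\operatorname{cov}\emptyset=0$.

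**Lemma 3** $\operatorname{cov}S=d$.

**Proof.** The vertices of a simplex containing the origin in its interior define $d$ open hemispheres covering $S$. Given only $d-1$ vectors $y_1,\dots,y_{d-1}$, choose $u\in S$ orthogonal to the first $d-2$, with its sign chosen so that $u\cdot y_{d-1}\le0$. Then $u$ lies in none of their hemispheres. □

## 4 Statement and Proof of the Main Bound

Let $\rho=1/(8dR)$. Let $\xi\in\mathbb R^{d-1}$ have independent coordinates, each with the triangular density $\max\{0,\rho-|z|\}/\rho^2$. These densities are at most $8dR$, and $|\xi|\le1/(8R)$. For each $u\in S$, the vector $u+\xi$ has norm at most 2 and is generic with probability one.

**Theorem 5** *Let $D$ be $D_0$ or $D_1$. Suppose that $\mathbb E\,\ell_j(u+\xi)\le T$ for every $u\in S$ and every slab $j$. Then $D$ has $d$ internally vertex-disjoint $s-t$ paths of total length at most*
$$33\,d^2m^3T=O(d^{23}\eta^{-12}\,T).$$

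**Proof.** Suppose that the least total length satisfies $L>33d^2m^3T$. Take $\alpha,\beta,N$ and the sets $X_i$ from Proposition 1. Since $T\ge1$, there are more than $32dm^3T$ deficient indices.

For generic $w$, let $\psi_j(w)$ be the value of $\beta$ at the tail of $e_j(w)$. The arc $e_0(w)$ leaves $s$ and the arc $e_m(w)$ enters $t$. Hence
$$\psi_0(w)=0,\qquad\psi_m(w)\ge N-1 .$$
For $0\le i\le N-2$ and $\theta\in\Theta=\{\frac1{4m},\frac2{4m},\dots,1\}$, define
$$U_j(i,\theta)=\{u\in S:\Pr[\psi_j(u+\xi)\le i]\ge\theta\}.$$
Then $U_0(i,\theta)=S$ and $U_m(i,\theta)=\emptyset$, and each $U_j(i,\theta)$ grows with $i$.

*Step 1: making the covering numbers constant.* The sum
$$\sum_{j=1}^{m-1}\sum_{\theta\in\Theta}\operatorname{cov}U_j(i,\theta)$$
is an integer between $0$ and $4m(m-1)d$, so it takes at most $4dm^2$ values. It is therefore constant on some set $I$ of deficient indices with
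$$|I|>8mT. \tag{4}$$
Let $i_0=\min I$ and $i_1=\max I$. Every term of the sum is nondecreasing in $i$, so
$$\operatorname{cov}U_j(i_0,\theta)=\operatorname{cov}U_j(i_1,\theta)\qquad\text{for all }j\text{ and }\theta. \tag{5}$$

Say that a generic $w$ *jumps* in slab $j$ if $\psi_{j-1}(w)\le i_0$ and $\psi_j(w)>i_1$. In that case $e_{j-1}(w)\ne e_j(w)$, so each of its routes in slab $j$ has an inner vertex. Applying Proposition 2 to a route with its last arc removed gives the following.

> $(*)$ If $w$ jumps in slab $j$, then a route of length $\ell$ for $w$ in slab $j$ has an inner vertex in $X_i$ for all but at most $\ell$ indices $i\in I$.

*Step 2: choosing thresholds.* Call a slab *heavy* if it contains a vertex of $X_i$ for at least half of the indices $i\in I$, and *light* otherwise. Since $|X_i|<d$ for $i\in I$, there are fewer than $2d$ heavy slabs. Put $\theta_0=1$ and
$$\theta_j=\begin{cases}\theta_{j-1}-1/(4d)&\text{if slab $j$ is heavy,}\\ \theta_{j-1}-1/(4m)&\text{if slab $j$ is light.}\end{cases}$$
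The total decrease is less than $3/4$ and $d$ divides $m$, so every $\theta_j$ lies in $\Theta$. Let
$$C_j=U_{j-1}(i_0,\theta_{j-1})\setminus U_j(i_1,\theta_j).$$
Subadditivity and (5) give
$$\operatorname{cov}U_{j-1}(i_0,\theta_{j-1})\le\operatorname{cov}C_j+\operatorname{cov}U_j(i_0,\theta_j).$$
Summing over $j$ and using Lemma 3, we obtain
$$\sum_{j=1}^m\operatorname{cov}C_j\ge d. \tag{6}$$
The definition of $C_j$ also gives
$$\Pr[u+\xi\text{ jumps in slab }j]>\theta_{j-1}-\theta_j\qquad\text{for }u\in C_j. \tag{7}$$

*Step 3: light slabs.* Let slab $j$ be light. It contains no vertex of $X_i$ for more than half of the indices $i\in I$. If $w$ jumps there, then $(*)$ and (4) give $\ell_j(w)>|I|/2>4mT$. By Markov's inequality, $u+\xi$ does so with probability at most $1/(4m)$, for every $u\in S$. Comparing with (7) shows that $C_j=\emptyset$.

*Step 4: heavy slabs.* Let slab $j$ be heavy. Let $K$ be its projection to $x$-space, and let $H$ be the support function of $K$. By Lemma 1, $K$ lies in the ball of radius $R$ about the origin and contains a unit ball, with centre $o$ say. Put $\gamma=8R/(\eta m)<1/4$. By (1) and (3), if $|w|\le2$, then the inner vertices of any route for $w$ in slab $j$ project into $\operatorname{cap}(K,w,\gamma)$.

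Call a generic $w$ with $|w|\le2$ *good* if it jumps in slab $j$, satisfies $\ell_j(w)\le8dT$, and has $\operatorname{diam}\operatorname{cap}(K,w,\gamma)<1/4$. Let $u\in C_j$ and $w=u+\xi$. The first condition holds with probability greater than $1/(4d)$, by (7). The second fails with probability at most $1/(8d)$, by Markov's inequality. By Lemma 2 and (2), the third fails with probability at most
$$8d^2\cdot8dR\cdot2R\cdot16\gamma=\frac{2^{14}d^3R^3}{\eta m}\le\frac1{8d}.$$
So every $u\in C_j$ is within distance $1/(8R)$ of a good vector.

Fix a shortest route in slab $j$ for each good vector. Choose a maximal family $w_1,\dots,w_k$ of good vectors whose routes share no inner vertex, and choose points $y_l\in\operatorname{cap}(K,w_l,\gamma)$. We claim that
$$\operatorname{cov}C_j\le k. \tag{8}$$

Let $u\in C_j$, and let $w$ be good with $|w-u|\le1/(8R)$. By maximality, the route of $w$ shares an inner vertex $(\lambda,x)$ with the route of some $w_l$. Then $x$ lies in both caps, so $|x-y_l|<1/4$ and $w\cdot x\ge H(w)-\gamma$. Replacing $w$ by $u$ changes its value at any point of $K$ by at most $1/8$. Therefore
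$$u\cdot y_l\ \ge\ u\cdot x-\tfrac14\ \ge\ H(w)-\gamma-\tfrac38\ \ge\ H(u)-\gamma-\tfrac12\ \ge\ u\cdot o+\tfrac12-\gamma\ >\ u\cdot o .$$
Thus $C_j$ is covered by the sets $\{u\in S:u\cdot(y_l-o)>0\}$ for $l=1,\dots,k$. Each of these is an open hemisphere or is empty, which proves (8).

*Step 5: conclusion.* Routes in different slabs share no inner vertex. By (6), Step 3 and (8), we have found at least $d$ routes with pairwise disjoint sets of inner vertices. Each belongs to a vector that jumps in its slab, and each has length at most $8dT$.

Take $d$ of them. By $(*)$, for all but at most $8d^2T$ indices $i\in I$, the set $X_i$ contains an inner vertex of each of these routes. Since $|I|>8mT\ge8d^2T$, some $i\in I$ has $|X_i|\ge d$. This is impossible, because $i$ is deficient. □

## 5 Worst Case & Smoothed Bounds

### 5.1 Worst Case Bounds

**Proof of Theorem 2.** Use $D_0$, with portions of shadow paths as routes. Allowing for a subdivided edge, we have $\ell_j(w)\le T+1$. Now apply Theorem 5. □

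Parallel edges have equal slopes, so a shadow path uses each edge direction at most once. In Theorem 2 one may therefore take $T$ to be the number of edge directions of $P$.

For Theorem 3 we replace each portion of a shadow path by a shortest path in the region above its chord.

**Lemma 4** *In $D_1$ we have $\ell_j(w)\le\Delta(d,n)+2$ for every generic $w$ and every $j$.*

**Proof.** If the shadow path has no vertex of $P$ in slab $j$, then $\ell_j(w)\le2$. Otherwise, let $g$ be the affine function of $\lambda$ that agrees with $h_\lambda(w)$ at $\lambda_{j-1}$ and $\lambda_j$, and put
$$f(\lambda,x)=w\cdot x-g(\lambda).$$
By concavity, every point of $P$ with $f>0$ lies in slab $j$, and hence satisfies (3). The slope of $h_\lambda(w)$ strictly decreases inside the slab. So $f>0$ at the head of $e_{j-1}(w)$ and at the tail of $e_j(w)$.

A projective transformation that sends the hyperplane $f=0$ to infinity turns $P\cap\{f>0\}$ into a pointed $d$-polyhedron with at most $n$ facets. Its graph is the subgraph of $G(P)$ induced by the vertices with $f>0$. The two vertices above are therefore joined in this subgraph by a path of length at most $\Delta(d,n)$. All edges of this path lie in slab $j$, so they can be used in either direction in $D_1$. Adding $e_{j-1}(w)$ and $e_j(w)$ gives a route. □

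**Proof of Theorem 3.** Apply Theorem 5 to $D_1$ with $T=\Delta(d,n)+2$, and use the Kalai-Kleitman bound. □

### 5.2 Smoothed Bounds

For Theorem 4 we need the averaged hypothesis of Theorem 5. Following Dadush and Hähnle [7], call a cone *$\tau$-wide* if it contains a ball of radius $\tau$ centred at a unit vector. The next lemma adapts two known arguments to our perturbation $\xi$: the edge length argument of [12, 13] and the surface area argument of [6, 7].

**Lemma 5** *In the coordinates of Lemma 1, suppose either that every edge of $P$ has Euclidean length at least $\tau$, or that the normal cone of every vertex is $\tau$-wide, where $0<\tau\le1$. Then in $D_0$,*
$$\mathbb E\,\ell_j(u+\xi)=O\big(d^2R^3/(\eta\tau)\big)\qquad\text{for all }u\in S\text{ and all }j.$$

**Proof.** Put $M=4R/\eta$. By (1), each edge of the shadow path of $w=u+\xi$ that meets slab $j$ maximizes $\mu\lambda+w\cdot x$ over $P$, for some $\mu$ with $|\mu|\le M$.

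Let $F(\mu,w)$ be the density of $u+\xi$ at $w$, multiplied by a cutoff that equals 1 for $|\mu|\le M$ and falls linearly to 0 at $|\mu|=M+1$. Then $F$ is Lipschitz with compact support, and
$$\int|\nabla F|\le2+(2M+1)(d-1)\frac2\rho=O(d^2R^2/\eta).$$
For an edge $e$, let $q_e$ be the surface integral of $F$ over the normal cone of $e$. Projection to $w$-space does not increase area. So the probability that $e$ is one of the edges above is at most $q_e$, and
$$\mathbb E\,\ell_j(u+\xi)\le1+\sum_eq_e .$$

Let $N_v$ be the normal cone of a vertex $v$. Its facets are the normal cones of the edges $vv'$, and their outer normals are the vectors $v'-v$. For any vectors $z_v$, the divergence theorem on each $N_v$ gives
$$\sum_{e=vv'}q_e\,\frac{(z_v-z_{v'})\cdot(v-v')}{|v-v'|}=-\sum_v\int_{N_v}z_v\cdot\nabla F\ \le\ \max_v|z_v|\int|\nabla F| .$$
In the first case take $z_v=v$. In the second, take for $z_v$ a unit vector that is the centre of a ball of radius $\tau$ in $N_v$. In both cases the coefficient of each $q_e$ is at least $\tau$, and $|z_v|\le R+1$. The bound follows. □

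Lemma 5 holds for all $u$ at once, for a fixed pair $(P,c)$. This is needed because the directions used in Section 4 depend on the polytope and the objective.

**Proof of Theorem 4.** With probability one, $c$ is in general position. By Theorem 5 and Lemma 5, it suffices to show that, with probability at least $1-p$, the pair $(P,c)$ has gap $\eta$ and satisfies a hypothesis of Lemma 5, where $1/\eta$ and $1/\tau$ are polynomially bounded. Below, $P$ and $c$ are taken in their original coordinates and scale, and $\Lambda$ denotes the affine map to the coordinates of Lemma 1.

(a) The diameter of $P$ is at most $k\sqrt d$, and distinct vertices are at distance at least 1. Apply Lemma 2 to $P$, with $w=c$ and with $w=-c$, taking $\delta=1$ and
$$\gamma=\frac{p}{16\,d^{5/2}k\phi}.$$
With probability at least $1-p$, no vertex other than the sink is within $\gamma$ of the maximum of $c$, and no vertex other than the source is within $\gamma$ of the minimum. The range of $c$ on $P$ has length at most $dk$, so $(P,c)$ has gap $\eta=\gamma/(dk)$.

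Let $e$ be an edge of $P$. By Lemma 1(iii), $\Lambda P$ contains a segment of length $1/(2d)$ parallel to $\Lambda e$. Its preimage has length at most $k\sqrt d$, while $e$ has length at least 1. Affine maps preserve ratios of parallel segments, so $\Lambda e$ has length at least $\tau=1/(2kd^{3/2})$.

(b) By Cramer's rule, the coordinates of each vertex are at most $dk$ in absolute value. So $P$ has diameter at most $\kappa=2kd^{3/2}$. The rows of $A$ have norm at most $k\sqrt d$. Put $\sigma=p/(6n\phi)$ and $\delta=\sigma/(k\sqrt d)$.

With probability at least $1-p/6$, every $b_i$ is at least $\sigma$. In that case $P$ contains the ball of radius $\delta$ about the origin.

If inequality $i$ is slack at the sink, then the sink is also the unique optimum of the linear program without inequality $i$. That point does not depend on $b_i$. Hence the probability that inequality $i$ has slack in $(0,\sigma)$ at the sink is at most $\sigma\phi$, and the same holds at the source. With probability at least $1-p/3$, none of these $2n$ events occurs. Any vertex other than the sink makes tight some inequality that is slack at the sink, so it is then at distance at least $\delta$ from the sink. The same holds for the source.

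Now condition on $b$. Apply Lemma 2 to $P$, with $w=\pm c$, this value of $\delta$, and
$$\gamma=\frac{p\,\delta^2}{32\,d^2\phi\kappa}.$$
Both caps have diameter less than $\delta$ with probability at least $1-p/2$. The range of $c$ on $P$ has length at most $\kappa\sqrt d$. Altogether, with probability at least $1-p$, the polytope contains a ball of radius $\delta$ and $(P,c)$ has gap $\eta=\gamma/(\kappa\sqrt d)$.

For an integer matrix with subdeterminants at most $k$, the normal cone of every vertex is $(dk)^{-2}$-wide [7]. The polytope $P$ has diameter at most $\kappa$ and contains a ball of radius $\delta$. Its image $\Lambda P$ has diameter at most $2R+1$ and contains a ball of radius $1/(4d)$. The linear part of $\Lambda$ therefore has condition number at most $\chi=4d(2R+1)\kappa/\delta$. Normal cones are transformed by its inverse transpose, which has the same condition number. So the normal cones of $\Lambda P$ are $\tau$-wide with $\tau=(dk)^{-2}/\chi$, and $1/\tau$ is polynomially bounded. □
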